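# How much saturation is enough? Robust g-computation in multi-period cluster randomized trials with informative sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a parallel cluster randomized trial, adding cluster size and its interaction with treatment to a linear mixed-effects model makes g-computation consistent for the individual and cluster-average treatment effects, however informative the sizes are. Lee, Harhay and Li proved this and left multi-period trials open. We determine how many prespecified regression terms such a repair requires in every multi-period design. A bounded number of terms gives exact consistency if and only if the mixed-effects model gains no precision from comparisons between periods. This holds in parallel and two-sequence crossover trials, and fails in stepped-wedge trials and trials with a baseline period. In the latter designs, a few terms nevertheless remove almost all of the bias, with no smoothness assumption on the effect of size. Under an exchangeable working model, the least number of terms giving worst-case standardized bias $\varepsilon$ is asymptotic to $C\log(1/\varepsilon)$, and we identify $C$. In a standard stepped-wedge trial whose sizes vary tenfold, five explicit terms give $\varepsilon<0.005$ for any number of periods. Under a nested exchangeable working model, every design belongs to one of three explicit classes, which require order $1$, $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$ terms. Stepped-wedge trials belong to the last.

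**Keywords:** cluster randomized trial, stepped wedge, informative sizes, saturation, g-computation, Zolotarev numbers

## 1 Introduction

Many cluster randomized trials (CRTs) collect outcomes over several periods. Examples are the parallel trial with a baseline period (PB-CRT), the crossover trial and the stepped-wedge trial (SW-CRT). They are usually analyzed with a linear mixed-effects model having an exchangeable [1] or nested exchangeable [2] correlation structure. Such a model uses comparisons between periods as well as within them, which can add a great deal of precision.

Sizes are informative when they are associated with outcomes or treatment effects. The individual and cluster-average treatment effects (iATE, cATE) may then differ [3], and the treatment coefficient of a mixed-effects model is in general consistent for neither [4, 5]. For the single-period parallel trial, Lee, Harhay and Li [6] found a short repair, which they call cluster-size saturation. Once the model contains size and treatment $\times$ size, g-computation is consistent whatever the true dependence on size. They expressed the hope that this would carry over to multi-period designs.

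Existing multi-period results take other routes. Wang, Wang and Li [7] proved model-robustness in SW-CRTs under a sampling assumption that excludes informative observed sizes. With informative sizes, consistent estimators have been obtained from working independence [8], from fixed effects [5], and from model-robust standardization (MRS), which adds weighted residuals to the model predictions [9, 10]. These results do not say whether adding terms can make the mixed-effects model itself robust, or how many terms it would take.

We answer both questions for arbitrary treatment sequences and sizes that may vary between periods. Exact saturation with boundedly many terms is possible precisely when modeling the correlation brings no precision. In every other design, we construct models whose worst-case bias decays rapidly with the number of terms, and we prove matching lower bounds.

Several ingredients are borrowed. Adding a covariate so that a score equation removes bias is internal bias calibration in survey sampling [11] and the "clever covariate" in causal inference [12, 13]. The condition for no precision gain is a form of Zyskind's criterion [14]. Approximating a parametrized solution by a few of its values is the reduced basis method [15]. Our rates use Zolotarev numbers [16, 17], the maximal-volume principle and its use for the Cauchy kernel [18, 19], and almost orthogonality of oscillating functions [20].

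Sections 2 and 3 give the assumptions and estimands, and Section 4 describes the models. Section 5 contains the main theorems, and Section 6 gives a finite-sample counterpart. We work through two designs in Section 7 and conclude in Section 8. Longer proofs are in the Appendix.

## 2 Assumptions

Consider a cross-sectional trial with $m$ clusters and $J\ge2$ periods. Cluster $i$ has $N_{ij}$ individuals in period $j$, and we write $N_i=(N_{i1},\dots,N_{iJ})$. It is assigned a treatment sequence $Z_i$ from a set $\mathcal S\subset\{0,1\}^J$. Let $Y_{ijk}(z)$ be the potential outcome of individual $k$ under sequence $z$, and let $\bar Y_{ij}(z)$ be its cluster-period mean. We drop the index $i$ inside expectations.

**A1.** (*Super-population sampling*) The sizes and potential outcomes of the clusters are independent draws from one distribution with finite second moments. The vector $N$ takes values in a finite set $\mathcal N\subset\{2,3,\dots\}^J$.

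**A2.** (*Cluster randomization*) The $Z_i$ are independent of one another and of all sizes and potential outcomes, with known probabilities $\pi_z>0$ for $z\in\mathcal S$.

**A3.** (*Exposure structure*) For known functions $e_j$, the outcome $Y_{ijk}(z)$ depends on $z$ only through $e_j(z)$.

The usual choice is $e_j(z)=z_j$. The choice $e_j(z)=(z_1,\dots,z_j)$ excludes only anticipation, and allows carryover and exposure-time effects. Nothing is assumed about how outcomes depend on $N$.

## 3 Treatment Effect Estimands and Informative Sizes

Let $H$ be the space of real functions on $\mathcal S$, with $\langle f,g\rangle=\sum_z\pi_zf(z)g(z)$ and norm $\|\cdot\|$. Let $F_j\subset H$ consist of the functions of $e_j(z)$. The orthogonal projection $P_j$ onto $F_j$ averages over the sequences that share an exposure in period $j$. Put $\mathbf F=F_1\times\dots\times F_J\subset H^J$, with inner product $\langle f,g\rangle=\sum_j\langle f_j,g_j\rangle$. By A3, $\bar Y_i=(\bar Y_{ij}(\cdot))_j$ belongs to $\mathbf F$.

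Fix mean-zero contrasts $c_j\in F_j$, not all zero. For a size vector $n$, let $n_*=\sum_{j:c_j\ne0}n_j$. The estimand is

$$
\Delta=\frac{E\langle w(N),\bar Y\rangle}{E\lambda(N)},\qquad w_j(n)=\frac{\lambda(n)}{n_*}\,n_jc_j, \tag{1}
$$

where $\lambda(n)=n_*$ gives the iATE and $\lambda(n)=1$ gives the cATE. All results below hold for both. We write $w_+=\sum_jw_j$ and $n_+=\sum_jn_j$.

In the *standard setting*, $e_j(z)=z_j$ and $c_j(z)=(z_j-\bar\pi_j)/\{\bar\pi_j(1-\bar\pi_j)\}$, where $\bar\pi_j=\Pr(Z_j=1)$. We set $c_j=0$ if $\bar\pi_j\in\{0,1\}$. Then $\langle c_j,\bar Y_j\rangle$ is the treated-minus-control difference in period $j$, and (1) gives the horizontal iATE and cATE of Fang et al. [10]. Named designs are understood in this setting, and an SW-CRT begins with an all-control period and ends with an all-treated period.

## 4 Size-Saturated Models with g-computation

### 4.1 Working models

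A *term* is a map $u:\mathcal N\to\mathbf F$. Thus it is a regressor that may depend in any way on the period, the exposure in that period and the whole size vector. Period effects, treatment indicators, splines in the sizes and their interactions are all terms. We write $u(n;z)\in\mathbb R^J$ for its value on sequence $z$.

A *$K$-term model* is a prespecified linear space $U$ of terms with dimension at most $K$. We fit

$$
Y_{ijk}=\mu_j(N_i;Z_i)+\alpha_i+\gamma_{ij}+\epsilon_{ijk},\qquad\mu\in U,
$$

by Gaussian maximum likelihood. The three independent errors have variances $\tau_\alpha^2\ge0$, $\tau_\gamma^2\ge0$ and $\sigma^2>0$, which form the parameter $\theta$. This is the *nested exchangeable* model. The *exchangeable* model fixes $\tau_\gamma^2=0$. The working covariance of the cluster-period means is

$$
V=V_\theta(n)=\operatorname{diag}(\sigma^2/n_j+\tau_\gamma^2)+\tau_\alpha^2\mathbf 1\mathbf 1^\top .
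$$

It acts on $H^J$ one sequence at a time. We write $|f|^2=\langle f,V^{-1}f\rangle$, with $\theta$ and $n$ understood.

### 4.2 G-computation and worst-case bias

The g-computation estimator replaces potential outcomes in (1) by predictions:

$$
\hat\Delta=\frac{\sum_i\langle w(N_i),\hat\mu(N_i)\rangle}{\sum_i\lambda(N_i)}.
$$

Call a distribution *regular* if the observed outcomes have positive definite covariance given $(N,Z)$, and the expected log-likelihood has a unique maximizer $(\underline\mu,\underline\theta)$. Means that agree on the support of $N$ are identified. For a regular distribution, $\hat\Delta$ converges to $\underline\Delta=E\langle w,\underline\mu\rangle/E\lambda$. Indeed, the likelihood depends on finitely many sample moments, and positive definiteness eventually confines its maximizers to a compact set. Under the usual further conditions, $\hat\Delta$ is asymptotically normal around $\underline\Delta$ [21]. We call $U$ *robustly consistent* if $\underline\Delta=\Delta$ for every regular distribution.

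Define the *balancing term* $q_\theta(n)$ as the unique element of $\mathbf F$ with

$$
\langle q_\theta(n),V^{-1}f\rangle=\langle w(n),f\rangle\quad\text{for all }f\in\mathbf F. \tag{2}
$$

With $r(n)=E(\bar Y\mid N=n)-\underline\mu(n)$ and $\theta=\underline\theta$, put

$$
\delta^2=E|r(N)|^2,\qquad s^2=\frac{E|q_\theta(N)|^2}{(E\lambda)^2}.
$$

Here $\delta$ is the lack of fit of the mean, in working standard deviations of the cluster-period means. The quantity $s/\sqrt m$ is the large-sample model-based standard error, given the sizes, of the model with separate mean parameters for every size vector. The *worst-case standardized bias* is

$$
B(U)=\sup\{|\underline\Delta-\Delta|/s:\ \text{regular distributions with }\delta\le1\}.
$$

Fix $\kappa>1$. Let $K(\varepsilon)$ be the least $K$ such that, for every integer $\ell\ge2$, some $K$-term model has $B(U)\le\varepsilon$ on $\mathcal N=[\ell,\kappa\ell]^J\cap\mathbb Z^J$. The terms may depend on the design, the estimand, $\ell$ and $\varepsilon$.

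### 4.3 Three types of design

Define

$$
H_0=\bigcap_jF_j,\qquad D_j=F_j^\perp\cap\bigcap_{l\ne j}F_l,\qquad H_1=H_0\oplus D_1\oplus\dots\oplus D_J .
$$

A design, together with its exposures and contrasts, has **type 0** if every $c_j$ lies in $H_0$. It has **type 1** if it is not of type 0 and every $c_j$ lies in $H_1$. Otherwise it has **type 2**.

In the standard setting, type 0 means that there are exactly two sequences and they differ in every period. To see this, note that if a nonconstant $z_j$ is a function of $z_l$, then $z_l=z_j$ or $z_l=1-z_j$. These are the parallel and two-sequence crossover designs. A parallel trial with one baseline period has type 1. If two periods have no variation in treatment, then $H_1$ contains only constants, so every SW-CRT has type 2.

## 5 Robust Consistency of Saturated Models

The first lemma reduces bias to approximation of the balancing terms. Part (b) is what makes lower bounds possible. Its proof builds a distribution under which maximum likelihood selects any prescribed variance components.

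**Lemma 1.** *Assume A1–A3 and $\mathcal N\subset[\ell,\kappa\ell]^J$. For either working model:*

*(a) For every regular distribution and $u\in U$,*
$$|\underline\Delta-\Delta|\le\delta\,\{E|q_{\underline\theta}-u|^2\}^{1/2}/E\lambda .$$

*(b) For every $\theta$,*
$$\min_{u\in U}\max_{n\in\mathcal N}|q_\theta(n)-u(n)|\le4\kappa\,B(U)\max_{n\in\mathcal N}|q_\theta(n)| .$$

*In particular, $U$ is robustly consistent if and only if it contains every $q_\theta$.*

If each cluster's log-likelihood receives a positive weight $\varpi(N_i)$, the lemma holds with approximation from $\varpi U$ in place of $U$. Cluster weights therefore cannot improve the lower bounds below.

For a positive vector $p$ and $g\in H$, write

$$
T(p)=\sum_jp_j(I-P_j),\qquad Pg=(P_1g,\dots,P_Jg).
$$

The operator $T(p)$ is positive semidefinite with kernel $H_0$, and acts on $D_j$ as multiplication by $p_j$.

**Lemma 2.** *Let $p_j=(\sigma^2/n_j+\tau_\gamma^2)^{-1}$, $b=1/\tau_\alpha^2$ and $T=T(p)$, with $(b+T)^{-1}=0$ if $\tau_\alpha^2=0$. Then*

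$$
q_\theta=(w_j/p_j)_j+P(b+T)^{-1}w_+,\qquad |q_\theta|^2=\sum_j\frac{\|w_j\|^2}{p_j}+\langle w_+,(b+T)^{-1}w_+\rangle . \tag{3}
$$

*For $b<\infty$ and $g\in H$,*

$$
|Pg|^2\le\langle g,(b+T)g\rangle . \tag{4}
$$

*If $Tv=tv$ and $\langle v,w_+\rangle\ne0$, then $t<p_+=\sum_jp_j$, and for all $g\in H$,*

$$
\sum_jp_j\langle v,P_jg\rangle=(p_+-t)\langle v,g\rangle . \tag{5}
$$

**Theorem 1.** *Assume A1–A3. For either working model, the following are equivalent.*

*(a) The design has type 0.*

*(b) There is a $K$ such that every finite $\mathcal N$ admits a robustly consistent $K$-term model.*

*(c) $|q_\theta|^2=\langle w,Vw\rangle$ for all $\theta$ and $n$.*

*When these hold, it suffices to include the terms $(w_j/n_j)_j$, $(w_j)_j$ and $(w_+)_j$. The second is unnecessary in the exchangeable model.*

*When they fail, a robustly consistent model on $\{2,\dots,L\}^J$ needs at least $\lfloor L/3\rfloor$ terms. In a PB-CRT or SW-CRT where each cluster has the same size in all periods, it needs at least as many terms as there are possible sizes.*

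In (c), $\langle w,Vw\rangle$ is the working variance of the within-period residual contrast used by MRS, and $|q_\theta|^2$ is that of its generalized least squares counterpart. So bounded exact saturation is available only when the correlation model has no precision to offer. The parallel trial of [6] is such a case.

*Proof of Theorem 1.* By (3), for $b<\infty$,

$$
\langle w,Vw\rangle-|q_\theta|^2=\langle w_+,\{b^{-1}-(b+T)^{-1}\}w_+\rangle .
$$

This vanishes exactly when $w_+(n)\in H_0$. That holds for all $n$ exactly when every $c_j\in H_0$, so (a) and (c) are equivalent. Under (a), formula (3) becomes

$$
q_{\theta,j}=\sigma^2w_j/n_j+\tau_\gamma^2w_j+\tau_\alpha^2w_+,
$$

and Lemma 1 gives (b).

Suppose instead that $c_j\notin H_0$. Then $w_+(n^0)\notin H_0$ either for $n^0=(2,\dots,2)$ or for the same vector with its $j$th entry changed to 3. Choose an eigenvector $v$ of $T(n^0)$ with eigenvalue $t>0$ and $\langle v,w_+(n^0)\rangle\ne0$.

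Take $\sigma^2=1$ and $\tau_\gamma^2=0$. By Lemma 1 and (3), a robustly consistent model contains $P\{b+T(n)\}^{-1}w_+(n)$ for every $b>0$. Evaluate this term at $n=hn^0$ and apply $f\mapsto\sum_jn_j^0\langle v,f_j\rangle$. By (5), the result is $a_h/(b+ht)$, where $a_h\ne0$ does not depend on $b$. Square Cauchy matrices are nonsingular, so $\dim U$ is at least the number of multiples $hn^0$ in $\mathcal N$.

In a PB-CRT or SW-CRT, $H_0$ consists of the constants and $\sum_jc_j$ is nonzero with mean zero. The same argument then applies with $n^0=(1,\dots,1)$. $\square$

### 5.1 Near-exact consistency with an exchangeable working model

Call $U$ *$\varepsilon$-saturated* if, for every $\theta$, some $u\in U$ satisfies $|q_\theta(n)-u(n)|\le\varepsilon|q_\theta(n)|$ for all $n\in\mathcal N$. This property is preserved when terms are added. By Lemma 1(a), it gives

$$
|\underline\Delta-\Delta|\le\varepsilon\,\delta\,s\quad\text{for every regular distribution.} \tag{6}
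$$

We need two classical facts. Let $S\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. The *ratio* of a rational function $R$ is $\sup_S|R|/\inf_{[-\infty,0]}|R|$. The Zolotarev number $\mathcal Z_d(S)$ is the least ratio among complex rational functions of degree at most $d$. The capacity of the condenser $(S,[-\infty,0])$ is given by

$$
\frac1{\operatorname{cap}(S)}=\min_\nu\iint\log\left|\frac{\sqrt t+\sqrt{t'}}{\sqrt t-\sqrt{t'}}\right|d\nu(t)\,d\nu(t'),
$$

where $\nu$ ranges over probability measures on $S$.

**Z1** [17]. As $d\to\infty$, $\mathcal Z_d(S)^{1/d}\to\exp\{-1/\operatorname{cap}(S)\}$.

**Z2** [16, Sections 3 and 4.2; 22, Sections 50–51]. If $S=[t_0,\rho t_0]$, then

$$
\log\rho\le\pi^2\operatorname{cap}(S)\le\log(16\rho),\qquad \mathcal Z_d(S)\le4\exp\{-\pi^2d/\log(16\rho)\}.
$$

The least ratio is attained by a real function with simple poles $-b_1,\dots,-b_d$, where $b_l=t_0\operatorname{sc}^2\{(2l-1)\mathrm K/(2d)\}$. Here $\operatorname{sc}$ and $\mathrm K$ are the Jacobi function and complete elliptic integral of modulus $(1-1/\rho)^{1/2}$.

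The cited statements concern bounded sets, and transfer to these by Möbius invariance.

Let $0<t_-\le t_+$ bound the positive eigenvalues of $T(\mathbf 1)$, and put $\chi=t_+/t_-$. Write $w_+=w^0+w^1$ with $w^0\in H_0$ and $w^1\perp H_0$.

**Theorem 2.** *Assume A1–A3, the exchangeable working model and $\mathcal N\subset[\ell,\kappa\ell]^J$. Take $b_1,\dots,b_d$ from Z2 with $t_0=\ell t_-$ and $\rho=\chi\kappa$. Any model containing the $d+2$ terms*

$$
(w_j/n_j)_j,\qquad Pw^0,\qquad P\{b_l+T(n)\}^{-1}w_+\quad(l=1,\dots,d) \tag{7}
$$

*is $\varepsilon$-saturated, and hence satisfies (6), with*

$$
\varepsilon=4\exp\{-\pi^2d/\log(16\chi\kappa)\}.
$$

In effect, one includes the balancing terms for $d$ prespecified intracluster correlations. The guarantee then holds at every correlation, however irregular the effect of size.

*Proof of Theorem 2.* Multiplying $V$ by a constant does not change relative errors, so take $\sigma^2=1$. The case $b=\infty$ is exact. Let $R$ have degree at most $d$, denominator $Q$ and finite ratio. For $b>0$,

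$$
\frac1{b+t}=\phi_b(t)+\frac{R(t)}{R(-b)}\,\frac1{b+t}, \tag{8}
$$

where $Q\phi_b$ is a polynomial of degree less than $d$. This holds because the polynomial $Q(t)\{1-R(t)/R(-b)\}$ vanishes at $t=-b$. For the function in Z2, $\phi_b$ is a linear combination of the $1/(b_l+t)$. Hence

$$
u=(w_j/n_j)_j+b^{-1}Pw^0+P\phi_b(T)w^1
$$

lies in the span of (7). By (3) and (8), $q_\theta-u=Pg$ with $g=R(-b)^{-1}R(T)(b+T)^{-1}w^1$. The positive eigenvalues of $T=T(n)$ lie in $S=[\ell t_-,\kappa\ell t_+]$. Therefore (4) and (3) give

$$
|q_\theta-u|^2\le\mathcal Z_d(S)^2\langle w^1,(b+T)^{-1}w^1\rangle\le\mathcal Z_d(S)^2|q_\theta|^2. \qquad\square
$$

No choice of terms does essentially better. Extend the formula for $w$ to positive real vectors $y$. Let $\mathcal T^\circ$ consist of the $t>0$ such that

$$
T(y)v=tv\quad\text{and}\quad\langle v,w_+(y)\rangle\ne0
$$

for some $y\in(1,\kappa)^J$ and $v\in H$. Let $\mathcal T$ be its closure.

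**Theorem 3.** *Assume A1–A3, the exchangeable working model and a design of type 1 or 2. Then $\mathcal T$ is a finite union of nondegenerate compact intervals in $(0,\infty)$, and*

$$
\lim_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}=\operatorname{cap}(\mathcal T),\qquad \frac{\log\kappa}{\pi^2}\le\operatorname{cap}(\mathcal T)\le\frac{\log(16\chi\kappa)}{\pi^2}.
$$

### 5.2 Near-exact consistency with a nested exchangeable working model

**Theorem 4.** *Assume A1–A3 and the nested exchangeable working model. As $\varepsilon\to0$:*

*(a) $K(\varepsilon)\le3$ for a design of type 0;*

*(b) $K(\varepsilon)\asymp\log(1/\varepsilon)$ for a design of type 1;*

*(c) $K(\varepsilon)\asymp\log^2(1/\varepsilon)$ for a design of type 2.*

*The implied constants depend only on the design, the estimand and $\kappa$.*

The proofs of Theorems 3 and 4 are in the Appendix. The reason for the two rates in Theorem 4 is as follows. In type 1, each relevant eigenvalue of $T$ depends on the size of a single period. In type 2, some eigenvalue combines several sizes, in a way that changes with $\tau_\gamma^2$. A model with small bias must then approximate functions of two variables.

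For bias of the same order as the standard error $s/\sqrt m$, one takes $\varepsilon=m^{-1/2}$. An SW-CRT then needs about $\tfrac12\operatorname{cap}(\mathcal T)\log m$ terms under the exchangeable model, and order $\log^2m$ terms under the nested model.

## 6 Finite-sample agreement with model-robust standardization

Let $\hat r_i=\bar Y_i(Z_i)-\hat\mu(N_i;Z_i)$ and $\hat V_i=V_{\hat\theta}(N_i)$. Consider the augmented estimator

$$
\hat\Delta_{\rm aug}=\hat\Delta+\frac{\sum_iq_{\hat\theta}(N_i;Z_i)^\top\hat V_i^{-1}\hat r_i}{\sum_i\lambda(N_i)} .
$$

By (2), its second summand converges to $E\langle w,r\rangle/E\lambda=\Delta-\underline\Delta$. It is therefore consistent for every regular distribution. In type 0 we have $q_\theta=Vw$, and it is MRS with the known assignment probabilities. Let $\hat s$ be the plug-in version of $s$.

**Theorem 5.** *If $U$ is $\varepsilon$-saturated, then for every data set on which the fit exists,*

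$$
|\hat\Delta-\hat\Delta_{\rm aug}|\le\varepsilon\,\hat s\left\{\frac{\sum_i\hat r_i^\top\hat V_i^{-1}\hat r_i}{m\min_z\pi_z}\right\}^{1/2}.
$$

*Proof of Theorem 5.* The score equations allow $q_{\hat\theta}$ to be replaced by $q_{\hat\theta}-u$ for any $u\in U$. Choose $u$ from the definition of saturation. Since $f(z)^\top V^{-1}f(z)\le|f|^2/\pi_z$, the Cauchy–Schwarz inequality gives the result. $\square$

With $\varepsilon=0$, this extends the identity-link case of the exact equivalence in [6] to all designs of type 0.

## 7 Worked examples

### 7.1 A trial with a baseline period

Take a two-period PB-CRT, the iATE and the exchangeable model. Formula (3) gives $q_{\theta,1}=0$ and

$$
q_{\theta,2}=\sigma^2c_2\left(1+\frac{n_2}{n_1+\sigma^2/\tau_\alpha^2}\right).
$$

Without baseline observations, $n_1=0$, and this is a combination of centered treatment and its interaction with size. That is the mechanism in [6]. With baseline observations, the required interaction has a pole that moves with the intracluster correlation. No fixed finite list of terms spans all these interactions.

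### 7.2 A standard stepped-wedge trial

Take $J\ge3$ periods and $J-1$ equally likely sequences, one starting treatment in each of periods $2,\dots,J$. Then $w^0=0$, and Appendix A.6 shows that we may take $t_-=(J+1)/2$ and $t_+=J$. Thus $\chi<2$ for every $J$.

If all cluster-period sizes lie within a factor $\kappa=10$, Theorem 2 with $d=4$ uses five terms and gives

$$
\varepsilon\le4\exp(-4\pi^2/\log320)<0.005 .
$$

For $m=100$ and $\delta\le1$, the asymptotic bias is below 5% of $s/\sqrt m$.

For the iATE, the first term is the contrast $c_j$. To compute the other four for cluster $i$, solve the $(J-1)$-dimensional systems

$$
\{b_l+T(N_i)\}g_l=\sum_jN_{ij}c_j,\qquad l=1,\dots,4.
$$

The $l$th covariate in period $j$ is the average of $g_l$ over the sequences that share the cluster's current treatment. These covariates are added to the usual model, which is fitted once. They are recomputed under treatment and under control for g-computation.

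## 8 Discussion

Table 1 summarizes the results. Exact saturation with a bounded number of terms does not extend to stepped-wedge or baseline designs. An approximate version does, and under the exchangeable model it needs only a few explicit covariates.

**Table 1.** Number of terms needed for worst-case standardized bias $\varepsilon$.

| Type | Examples | Exchangeable | Nested exchangeable |
|---|---|---|---|
| 0 | Parallel, two-sequence crossover | at most 2, exact | at most 3, exact |
| 1 | Parallel with one baseline period | $\sim\operatorname{cap}(\mathcal T)\log(1/\varepsilon)$ | $\asymp\log(1/\varepsilon)$ |
| 2 | Stepped wedge | $\sim\operatorname{cap}(\mathcal T)\log(1/\varepsilon)$ | $\asymp\log^2(1/\varepsilon)$ |

The lower bounds concern prespecified terms that respect the exposure structure. They do not apply to procedures that build a correction from the estimated variance components, such as $\hat\Delta_{\rm aug}$. Nor do they apply to mean models that let a period's outcome depend on parts of the sequence outside its exposure. They are worst-case bounds, and a particular trial may have far less bias.

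Our results are for the identity link, and $B(U)$ describes the large-sample bias of a fixed model. We have not studied the cost of the added terms when clusters are few. Nonlinear links remain open, because their balancing terms also depend on the fitted mean.

## Appendix A: Extended Proofs

### A.1 Proof of Lemma 1

(a) By A2, the population score equations are $E\langle u,V^{-1}r\rangle=0$ for $u\in U$. Hence, by (2),

$$
(\Delta-\underline\Delta)E\lambda=E\langle w,r\rangle=E\langle q_{\underline\theta}-u,V^{-1}r\rangle .
$$

The Cauchy–Schwarz inequality gives (a).

(b) Fix $\theta$, and suppose that the left side, which we call $D$, is positive. By Hahn–Banach duality, there are $\nu(n)\in\mathbf F$ with $\sum_n|\nu(n)|=1$ such that the functional

$$
f\mapsto\sum_n\langle\nu(n),V^{-1}f(n)\rangle
$$

vanishes on $U$ and equals $D$ at $q_\theta$. Put $\delta_0=1/(4\kappa)$ and $\Pr(N=n)=|\nu(n)|$. On the support, let $r(n)=\delta_0\nu(n)/|\nu(n)|$. Then

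$$
E\langle r,V^{-1}u\rangle=0\quad(u\in U),\qquad E\langle w,r\rangle=\delta_0D. \tag{9}
$$

The matrix $\Sigma(n)=V-\sum_z\pi_zr(n;z)r(n;z)^\top$ is positive definite, since $|r(n)|<1$. Given $N=n$, set

$$
Y_{jk}(z)=r_j(n;z)+\xi_j+\epsilon_{jk}-\bar\epsilon_j,
$$

where $\xi\sim N(0,\Sigma(n))$ and the $\epsilon_{jk}\sim N(0,\sigma^2)$ are all independent. This distribution satisfies A1–A3 and has positive definite conditional covariance. Also, $E\{\bar Y(Z)\bar Y(Z)^\top\mid N\}=V$.

We show that $(0,\theta)$ uniquely maximizes the expected log-likelihood. Consider any $(\mu,\theta')$, with covariance $V'$. Let $\eta_1(n),\dots,\eta_J(n)$ be the eigenvalues of $V'^{-1}V$. Put $\varphi(x)=x-1-\log x$ and $A=E\sum_l\varphi(\eta_l)$. Twice the expected log-likelihood at $(0,\theta)$ exceeds twice that at $(\mu,\theta')$ by

$$
E(N_+-J)\,\varphi(\sigma^2/\sigma'^2)+A-G,\qquad G=E\{2\langle r,V'^{-1}\mu\rangle-\langle\mu,V'^{-1}\mu\rangle\}. \tag{10}
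$$

Completing the square gives $G\le\delta_0^2E\max_l\eta_l$. By (9), we may also replace $V'^{-1}$ by $V'^{-1}-V^{-1}$ in the cross term. Completing the square then gives

$$
G\le\delta_0^2E\max_l\frac{(\eta_l-1)^2}{\eta_l}.
$$

Suppose first that every $\eta_l(n)\ge1/(2\kappa^2)$. Since $\varphi(x)\ge(x-1)^2/\{2\max(1,x)\}$, the second bound gives $G\le4\kappa^2\delta_0^2A=A/4$.

Otherwise, note that changing $n$ changes each of the quadratic forms $V$ and $V'$ by a factor at most $\kappa$. So $\min_l\eta_l(n)<1/2$ for every $n$, and $\sum_l\varphi(\eta_l)\ge\varphi(1/2)>0.19$. The inequality $x\le2\varphi(x)+2\log2$ now gives $\max_l\eta_l\le10\sum_l\varphi(\eta_l)$. The first bound yields $G\le5A/8$.

In both cases (10) is nonnegative. It vanishes only if $\sigma'=\sigma$ and $V'=V$, so that $\theta'=\theta$. Then (10) equals $E|\mu|^2$, which forces $\mu=0$ on the support. The distribution is therefore regular, with $\underline\Delta=0$ and $\delta=\delta_0$. By (9),

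$$
B(U)\ge\delta_0D/\max_n|q_\theta(n)|.
$$

With cluster weights, the score equations involve $\varpi u$. In (b), choose $\nu$ to annihilate $\varpi U$, and compare likelihoods under the law of $N$ reweighted by $\varpi$. $\square$

### A.2 Proof of Lemma 2

The case $b=\infty$ of (3) is immediate. Otherwise, the Sherman–Morrison formula gives

$$
(V^{-1}f)_j=p_j(f_j-\bar f),\qquad\bar f=\frac{\sum_lp_lf_l}{b+p_+},
$$

and

$$
|f|^2=\min_{g\in H}\Big\{\sum_jp_j\|f_j-g\|^2+b\|g\|^2\Big\}.
$$

For $f=Pg$, evaluating the minimand at $g$ proves (4).

Now let $h=(b+T)^{-1}w_+$ and $q_j=w_j/p_j+P_jh$. Since $\sum_jp_jP_j=p_+-T$, we have $\sum_jp_jq_j=(b+p_+)h$. Thus $\bar q=h$ and

$$
(V^{-1}q)_j=w_j-p_j(I-P_j)h.
$$

This proves (2), and $|q|^2=\langle w,q\rangle$ completes (3).

Identity (5) also follows from $\sum_jp_jP_j=p_+-T$. Finally, $(p_+-t)\|v\|^2=\sum_jp_j\|P_jv\|^2$. This is positive because $\sum_j\langle P_jv,w_j\rangle=\langle v,w_+\rangle\ne0$. $\square$

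### A.3 A common rescaling

Write $n=\ell y$, so that $y$ ranges over the grid $[1,\kappa]^J\cap\ell^{-1}\mathbb Z^J$. Relative errors are unchanged when $V$ or $w$ is multiplied by a constant. We may therefore use $w(y)$, take $\sigma^2=\ell$, and write

$$
p_j=(1/y_j+a)^{-1},\qquad a=\tau_\gamma^2 .
$$

From now on, $c$ and $C$ denote positive constants that do not depend on $\ell$, $\varepsilon$ or the number of terms.

For the lower bounds, let $U_\ell$ have dimension at most $K=K(\varepsilon)$, with $B(U_\ell)\le\varepsilon$. Put

$$
W_\ell=U_\ell+\operatorname{span}\{w,(w_j/y_j)_j\}.
$$

For $a\in[0,1]$ we have $V\le(2+J/b)I$. Hence $\|f\|^2\le(2+J/b)|f|^2$ and $|q_\theta|^2\le(2+J/b)\|w\|^2$. Lemma 1(b) and (3) give

$$
\min_{u\in W_\ell}\ \max_{y\text{ in the grid}}\|P(b+T)^{-1}w_+-u\|\le C\varepsilon(1+1/b),\qquad\dim W_\ell\le K+2. \tag{11}
$$

This holds for all $b\in(0,\infty)$, with $a=0$ in the exchangeable model and any $a\in[0,1]$ in the nested model.

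### A.4 Proof of Theorem 3

Let $\Phi(t,b)=b/\{(1+b)(t+b)\}$. The next lemma adapts the maximal-volume argument [18, 19].

**Lemma 3.** *Let $S$ be as in Section 5.1. There is a constant $C$ such that, for every $d\ge1$:*

*(a) Some real rational function of degree at most $d+2$, with no poles in $(0,\infty)$, has ratio at most $C(d+1)^2\mathcal Z_d(S)$.*

*(b) There are $t_0,\dots,t_d\in S$ and $b_0,\dots,b_d\in(0,\infty)$ such that every matrix of rank at most $d$ differs from $(\Phi(t_i,b_l))$, in some entry, by at least $\mathcal Z_{d+2}(S)/\{C(d+1)^2\}$.*

*Proof.* Let $M_d$ be the largest absolute determinant of a $d\times d$ matrix $(\Phi(t_i,b_l))$ with $t_i\in S$ and $b_l\in(0,\infty)$. It is positive. It is attained because $\Phi$ tends uniformly to zero as $b\to0$ or $b\to\infty$.

For maximizing nodes, put $R_0(x)=\prod_i(x-t_i)/(x+b_i)$. By Cauchy's determinant formula, adding a row $t$ and a column $b$ multiplies the determinant by $\Phi(t,b)R_0(t)/R_0(-b)$. This factor has modulus at most $M_{d+1}/M_d$. For $R(x)=R_0(x)(x-1)^2/x$, it follows that

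$$
\left|\frac{R(t)}{R(-b)}\right|=\frac{(t-1)^2}{t}\,\frac b{(1+b)^2}\left|\frac{R_0(t)}{R_0(-b)}\right|\le C\,\frac{M_{d+1}}{M_d}. \tag{12}
$$

In particular, $\mathcal Z_{d+2}(S)\le CM_{d+1}/M_d$.

Now take a maximizing matrix of order $d+1$. By Cramer's rule, the entries of its inverse have modulus at most $M_d/M_{d+1}$. Any complex perturbation that makes it singular therefore has an entry of modulus at least $M_{d+1}/\{(d+1)^2M_d\}$. This proves (b).

By (8), an extremal function for $\mathcal Z_d(S)$ supplies such a perturbation with entries at most $C\mathcal Z_d(S)$. Hence $M_{d+1}/M_d\le C(d+1)^2\mathcal Z_d(S)$, and (12) proves (a). $\square$

*The set $\mathcal T$.* If $(y,v)$ witnesses $t\in\mathcal T^\circ$, then $(hy,v)$ witnesses $ht$ whenever $hy\in(1,\kappa)^J$. So $\mathcal T^\circ$ is open. It is semialgebraic by the Tarski–Seidenberg theorem, and is therefore a finite union of open intervals. It lies in $[t_-,\kappa t_+]$.

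The vectors $y$ with $w_+(y)\notin H_0$ are dense. Rays through such vectors near the diagonal show that $\mathcal T^\circ$ contains intervals with endpoint ratio arbitrarily close to $\kappa$. The bounds on $\operatorname{cap}(\mathcal T)$ follow from Z2 and monotonicity of capacity.

*Upper bound.* For $y$ in the open box, the spectral decomposition of $w^1(y)$ under $T(y)$ involves only eigenvalues in $\mathcal T$. The same holds on the closed box, because $\langle w^1,f(T)w^1\rangle$ is continuous in $y$ for every continuous $f$.

Repeat the proof of Theorem 2 with the function from Lemma 3(a) for $S=\mathcal T$. The functions $\phi_b$ in (8) lie in one real space of dimension $d+2$. We obtain an $\varepsilon$-saturated model with $d+4$ terms whenever $C(d+1)^2\mathcal Z_d(\mathcal T)\le\varepsilon$. By Z1,

$$
\limsup_{\varepsilon\to0} K(\varepsilon)/\log(1/\varepsilon)\le\operatorname{cap}(\mathcal T).
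$$

*Lower bound.* Let $S\subset\mathcal T^\circ$ be a finite union of nondegenerate compact intervals. By the scaling of witnesses and compactness, each $t\in S$ has a witness $(y,v)$ with $\|v\|=1$ and $|(y_+-t)\langle v,w_+(y)\rangle|\ge c$. The functionals

$$
L_t(f)=\frac{\sum_jy_j\langle v,f_j\rangle}{(y_+-t)\langle v,w_+(y)\rangle}
$$

are then uniformly bounded. By (5), $L_t[P\{b+T(y)\}^{-1}w_+(y)]=1/(b+t)$.

Take the nodes of Lemma 3(b) with $d=K+2$. Let $u_l\in W_\ell$ attain (11) for $a=0$ and $b=b_l$. Choose grid points $y^{i,\ell}$ that converge, as $\ell\to\infty$, to the vector witnessing $t_i$. The matrix with entries

$$
\frac{b_l}{1+b_l}\,L_{t_i}\{u_l(y^{i,\ell})\}
$$

has rank at most $K+2$. Its entries are within $C\varepsilon+o(1)$ of $\Phi(t_i,b_l)$. Letting $\ell\to\infty$ gives

$$
\mathcal Z_{K+4}(S)\le C(K+3)^2\varepsilon .
$$

By Z1, $K(\varepsilon)\to\infty$ and $\liminf K(\varepsilon)/\log(1/\varepsilon)\ge\operatorname{cap}(S)$.

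Finally, let $S$ increase to $\mathcal T^\circ$. The minimizing measure $\nu$ for $\mathcal T$ has finite energy and hence no atoms, so $\nu(S)\to1$. The energy kernel is nonnegative. Restricting $\nu$ to $S$ and renormalizing therefore gives $\operatorname{cap}(S)\ge\nu(S)^2\operatorname{cap}(\mathcal T)$. $\square$

### A.5 Proof of Theorem 4

Part (a) is contained in Theorem 1. For the upper bounds in (b) and (c), include the terms $w$, $(w_j/y_j)_j$ and $Pw^0$. By (3), it remains to approximate $P(b+T)^{-1}w^1$ for $b<\infty$.

**Type 1.** The lower bound in A.4 used only (11) with $a=0$, so it applies here too.

For the upper bound, write $w^1=\sum_jw^{(j)}$ with $w^{(j)}\in D_j$. Then $(b+T)^{-1}w^1=\sum_jw^{(j)}/(b+p_j)$. With $x=1/y_j$,

$$
\frac1{b+p_j}=\frac{x+a}{b}\sum_{h\ge0}\frac{(1-x)^h}{(1+a+1/b)^{h+1}} .
$$

Keeping $h<d$ gives a polynomial in $x$ of degree at most $d$, with relative error at most $(1-1/\kappa)^d$. Include the terms $y_j^{-h}Pw^{(j)}$ for $0\le h\le d$ and $1\le j\le J$. By (3), (4) and orthogonality of the $D_j$, the model is $(1-1/\kappa)^d$-saturated. This proves (b).

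**Type 2, upper bound.** Divide $V$ by $1+a$ and redefine $p$ and $b$ accordingly. Then $1/p_j=1-\xi(1-1/y_j)$, where $\xi=1/(1+a)$, and $p_j\in[1,\kappa]$. Put $\eta=b/(1+b)$. On $H_0^\perp$,

$$
(b+T)^{-1}=(1-\eta)G,\qquad G(\xi,\eta;y)=\{\eta+(1-\eta)T\}^{-1}.
$$

The eigenvalues of $G$ lie in $[c,C]$ for all $(\xi,\eta)\in[0,1]^2$ and $y\in[1,\kappa]^J$. By compactness, $G$ is holomorphic and bounded in $(\xi,\eta)$ on a fixed complex neighborhood of $[0,1]^2$, uniformly in $y$. Its double Chebyshev coefficients $G_{hh'}(y)$ therefore have norm at most $Ce^{-c(h+h')}$.

Include the $d^2$ terms $PG_{hh'}(y)w^1(y)$ with $h,h'<d$. Truncating the series leaves an error $Pg$ with $\|g\|\le C(1-\eta)e^{-cd}\|w^1\|$. By (4) and (3),

$$
|Pg|^2\le C(1-\eta)e^{-2cd}\|w^1\|^2\le Ce^{-2cd}|q_\theta|^2 .
$$

Hence $K(\varepsilon)\le C\log^2(1/\varepsilon)$.

**Type 2, lower bound.** Return to the scaling of A.3.

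*Step 1: an eigenvalue that combines several sizes.* The space $H_1$ and its orthogonal complement are invariant under every $T(p)$. Let $w^2(y)$ be the projection of $w_+(y)$ onto $H_1^\perp$. In type 2, the set of $(y,a)\in(1,\kappa)^J\times(0,1)$ with $w^2(y)\ne0$ is open and nonempty.

Choose a point of this set at which $T$ has the largest number of distinct eigenvalues. Nearby, the multiplicities are constant, so the eigenvalues and eigenprojections are real analytic in $p$. For one eigenvalue $t(p)$, with projection $\Pi(p)$, we have $\Pi w^2\ne0$ on a smaller neighborhood. There $t>0$ and $\Pi w_+\ne0$, and the eigenspace is not contained in $H_1$.

Regard $\psi=1/t$ as a function of $x_j=1/p_j=1/y_j+a$. Put $\partial=\sum_j\partial/\partial x_j$, which is differentiation in $a$. We claim that $\nabla\psi$ and $\nabla\partial\psi$ are linearly independent somewhere in this neighborhood.

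Suppose they are dependent throughout a ball. Since $\psi$ is locally homogeneous of degree one,

$$
x\cdot\nabla\psi=\psi>0,\qquad x\cdot\nabla\partial\psi=0.
$$

Dependence then forces $\nabla\partial\psi=0$, so $\partial\psi$ equals a constant $\beta$. For any unit vector $v$ in the eigenspace,

$$
\partial t/\partial p_l=\|(I-P_l)v\|^2. \tag{13}
$$

Thus the partial derivatives of $\psi$ are nonnegative and not all zero, so $\beta>0$.

For small $h$ we have $\psi(x+h\mathbf 1)=\psi(x)+\beta h$. The rational function

$$
h\mapsto\det\Big[\{\psi(x)+\beta h\}\sum_l\frac{I-P_l}{x_l+h}-I\Big]
$$

therefore vanishes identically. At $h=-\psi(x)/\beta$ it would equal $\pm1$, unless $\psi(x)=\beta x_j$ for some $j$. So $\prod_j(\psi-\beta x_j)$ vanishes on the ball, and by analyticity one factor vanishes identically.

For that $j$ we have $t=p_j/\beta$. By (13), every eigenvector $v$ lies in $F_l$ for all $l\ne j$. Then $tv=p_j(I-P_j)v$ shows that $v\in D_j\subset H_1$. This contradiction proves the claim.

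Put $X=(1+T)^{-1}$, and let $\zeta(y,a)=\psi/(1+\psi)$ be the corresponding eigenvalue of $X$. By the claim, $\nabla_y\zeta$ and $\partial_a\nabla_y\zeta$ are independent at some point $(y^0,a^0)$. For $\xi=(\xi_1,a)$, let $\Psi_\xi(y)=\xi_1\zeta(y,a)$. The Jacobian of $\xi\mapsto\nabla_y\Psi_\xi(y^0)$ has rank two at $(1,a^0)$.

We can therefore fix a small closed ball $\mathcal Y\subset(1,\kappa)^J$ around $y^0$, and a small square $\Xi\subset[1,2]\times(0,1)$ containing $(1,a^0)$, such that

$$
|\nabla_y(\Psi_\xi-\Psi_{\xi'})|\ge c|\xi-\xi'|\qquad(y\in\mathcal Y,\ \xi,\xi'\in\Xi), \tag{14}
$$

where the norms are Euclidean. We take them small enough that the distinct eigenvalues of $X$ have disjoint ranges on $\mathcal Y\times\Xi$.

*Step 2: the model approximates powers of $X$.* Fix a smooth nonzero function $\vartheta\ge0$ supported in the interior of $\mathcal Y$. Give complexified $\mathbf F$-valued functions on the grid points with $\vartheta>0$ the Hermitian inner product

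$$
(f,g)_\ell=\ell^{-J}\sum_y\vartheta(y)\langle f(y),g(y)\rangle .
$$

Let $\Pi_\ell$ be the orthogonal projection onto the restriction of the complexification of $W_\ell$.

For fixed $a$, the map $b\mapsto(I-\Pi_\ell)P(b+T)^{-1}w_+$ is holomorphic for $\operatorname{Re}b>0$. Its norm is at most $C$ on the disc $|b-1|\le1/2$. By (11), it is at most $C\varepsilon$ on the real diameter of that disc.

In either half-disc, the diameter has harmonic measure at least $1-(4/\pi)\arctan(1/4)>1/2$ at points with $|b-1|\le1/8$. The two-constants theorem bounds the norm there by $C\varepsilon^{1/2}$. Cauchy's estimates for the Taylor coefficients at $b=1$ then give

$$
\|(I-\Pi_\ell)PX^{h+1}w_+\|_\ell\le C\,8^h\varepsilon^{1/2}\qquad(h\ge0). \tag{15}
$$

*Step 3: the model approximates oscillating functions.* Let $\Omega=\frac1{64}\log(1/\varepsilon)$ and

$$
f_\xi(y)=e^{\mathrm i\Omega\Psi_\xi(y)}\,P\Pi w_+ .
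$$

The amplitude $P\Pi w_+$ is smooth in $(y,a)$. It never vanishes, because $\langle w,P\Pi w_+\rangle=\|\Pi w_+\|^2$. So there is a constant $c_0>0$ with $\|f_\xi\|_\ell\ge c_0$ for all $\xi\in\Xi$ and all large $\ell$.

For any $\eta>0$, the Weierstrass theorem gives a polynomial $g$ such that $xg(x)$ is within $\eta$ of 1 on the range of $\zeta$, and within $\eta$ of 0 on the ranges of the other eigenvalues of $X$. Then $f_\xi$ is within $C\eta$ of

$$
PXg(X)e^{\mathrm i\Omega\xi_1X}w_+ .
$$

Expand the exponential and apply (15). The distance of this last function from the range of $\Pi_\ell$ is at most $C_ge^{16\Omega}\varepsilon^{1/2}=C_g\varepsilon^{1/4}$, where $C_g$ depends on $g$. Fix $\eta$ small. For all sufficiently small $\varepsilon$ and large $\ell$, we obtain

$$
\|\Pi_\ell f_\xi\|_\ell^2\ge c_0^2/2\qquad(\xi\in\Xi). \tag{16}
$$

*Step 4: counting dimensions.* Each $y$-derivative of $\Psi_\xi-\Psi_{\xi'}$ is $O(|\xi-\xi'|)$. Together with (14), two integrations by parts give

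$$
\Big|\int\vartheta(y)\langle f_\xi(y),f_{\xi'}(y)\rangle\,dy\Big|\le C(1+\Omega|\xi-\xi'|)^{-2}.
$$

Let $\Gamma_\ell$ be the average of the operators $(\,\cdot\,,f_\xi)_\ell f_\xi$ over $\xi$ uniform on $\Xi$. Its squared Hilbert–Schmidt norm is the average of $|(f_\xi,f_{\xi'})_\ell|^2$. These inner products are Riemann sums for the integral above. As $\Xi$ is two-dimensional,

$$
\limsup_{\ell\to\infty}\|\Gamma_\ell\|_{\rm HS}^2\le C\Omega^{-2}.
$$

On the other hand, (16) and $\dim W_\ell\le K+2$ give

$$
c_0^2/2\le\operatorname{tr}(\Pi_\ell\Gamma_\ell)\le(K+2)^{1/2}\|\Gamma_\ell\|_{\rm HS}.
$$

Hence $K(\varepsilon)+2\ge c\,\Omega^2$, which proves (c). $\square$

### A.6 Eigenvalue bounds for the standard stepped-wedge design

Let $M=J-1$. Let $f\in H$ have mean zero, with values $f_1,\dots,f_M$ ordered by the start of treatment. Put $A_l=f_1+\dots+f_l$ and $g_l=l(M-l)$, so that $A_0=A_M=0$.

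Then $P_1f=P_Jf=0$, and $\langle f,P_{l+1}f\rangle=A_l^2/g_l$ for $1\le l<M$. Since $g_{l-1}+g_{l+1}=2g_l-2$,

$$
\sum_{l=1}^M(A_l-A_{l-1})^2-2\sum_{l=1}^{M-1}\frac{A_l^2}{g_l}=\sum_{l=2}^{M-1}g_lg_{l-1}\Big(\frac{A_l}{g_l}-\frac{A_{l-1}}{g_{l-1}}\Big)^2\ge0 .
$$

The first sum equals $M\|f\|^2$. Therefore $0\le\sum_jP_j\le M/2$ on mean-zero functions. The positive eigenvalues of $T(\mathbf 1)=J-\sum_jP_j$ thus lie in $[(J+1)/2,\,J]$. $\square$
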